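\documentclass[english,nodate]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent{\em Proof.}}{\hspace*{\fill}$\Box$\par\vspace{4mm}}

\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\F{\mathcal{F}}
\def\pof{\mathrm{PoF}}
\def\best{\hat u}

\begin{document}

\title{The Price of Exact Envy-Freeness in a Shared Knapsack with Small Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $k$ agents with additive and possibly different profits for indivisible items. Each item has a weight, all agents draw on one capacity, and items may be left unallocated. With indivisible items, envy-freeness is usually relaxed to envy-freeness up to one item. We determine, for every fixed $k$, the order of the utility loss caused by insisting on the exact notion.

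Take any envy-free fractional solution, or any solution that is envy-free up to one item, and suppose that no agent values an item at more than a fraction $\alpha$ of her utility in it. If the profits are integers of size at most $W$, we show that there is an integral solution without any envy in which each agent loses at most a fraction $O(k^8\alpha\log(kW))$ of her utility. For real profits, the envy of each agent can be reduced to $\delta$ times the value of her best item at a loss of $O(k^8\alpha\log(k/\delta))$. The bounds do not depend on the number of items and need no randomness or dissimilarity of the profits. For fixed $k$ and large $W$ and $1/\delta$, they are tight up to a constant factor whenever they are below one, already for the Fair Subset Sum Problem. Hence, for fixed $k$, the worst-case loss vanishes if and only if $\alpha\log W\to0$. As a consequence, instances with sufficiently small items have an exactly envy-free solution that is almost proportional fair and almost meets the Price of Fairness bound known for convex problems.
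\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A decision maker who divides a budget, a channel or a storage space among several agents must weigh total utility against fairness. The \emph{Price of Fairness} is the fraction of the best total utility that is lost when the solution is required to be fair. It is well understood for divisible resources. When the resource can be consumed only through indivisible items, the strongest fairness requirements may admit no useful solution at all.

Nicosia, Pacifici and Pferschy~\cite{npp} studied this situation through the Fair Subset Sum Problem (FSSP), where the utility of an agent is the weight of her items and the total weight is bounded. They observed that the worst instances rely on very large items, and therefore expressed the Price of Fairness for two agents as a function of a bound $\alpha$ on the item size. Their results for proportional fairness, which with shared items forces exactly equal utilities, apply only when such a solution happens to exist. They closed by proposing the multi-agent knapsack problem, in which items carry profits as well as weights.

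Behind this approach lies a general question: \emph{if the items are small, can exact fairness be achieved at nearly the same price as for a divisible resource?} We answer it for envy-freeness in the multi-agent knapsack problem. A solution is envy-free if no agent prefers the bundle of another agent to her own. In the FSSP with shared items this means that all agents receive the same weight.

Small items alone are not enough. If the weights in an FSSP instance are linearly independent over the rationals, only the empty solution is envy-free, however small they are. So the precision of the data matters as well. We show that it matters only through the \emph{number of digits}. Suppose that the profits are integers of size at most $W$. Then every envy-free fractional solution, in which no item is worth more than a fraction $\alpha$ of an agent's utility, can be replaced by an envy-free integral solution at a relative loss of at most
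\[
400\,k^8\,\alpha\ln(2kW)
\]
for each of the $k$ agents. The same holds if we start from a solution that is envy-free up to one item. For $W\ge16k^2$, a loss of $\min\{1,\frac1{18}\alpha\ln W\}$ can be unavoidable. Informally, for fixed $k$, each binary digit in the profits costs a constant number of items.

This is a special property of envy constraints, and not a general fact about rounding linear programs. For instance, asking two agents with different profits to have equal utilities can destroy all utility even though $\alpha$ is about $1/W$ (Example~\ref{ex:equal}).

\subsection{Related literature}\label{sec:lit}

The Price of Fairness goes back to Caragiannis et al.~\cite{ckkk} and Bertsimas et al.~\cite{bft}. For convex utility sets and agents with equal maximum utilities, the latter show that proportional fairness retains a fraction $(2\sqrt k-1)/k$ of the optimum. Refinements are given in~\cite{cdg}. For indivisible goods, \cite{ckkk} considers only those instances that have a complete envy-free allocation. Later work~\cite{blms,bbs} prices notions that can always be met, such as envy-freeness up to one item (EF1)~\cite{lmms,budish}.

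Exact envy-freeness is known to be attainable under additional assumptions. These include random profits~\cite{dgkps}, many copies of each item~\cite{gmv}, and monetary subsidies~\cite{hs,bdnsv}. Leaving items unallocated has been used to reach envy-freeness up to any item~\cite{cgh,ckms}. We use the same freedom to remove envy completely, in the worst case and without money, while nearly preserving a prescribed utility vector.

Our proof is close to two lines of work. The first concerns equal subset sums. Erd\H{o}s and S\'ark\"ozy~\cite{es} used sunflowers to find many disjoint subsets with the same sum; see also Jin~\cite{jin}. Buci\'c, He and Lee~\cite{bhl} recently proved the Erd\H{o}s--Szemer\'edi sunflower conjecture (see~\cite{friends} for further bounds). They deduced that $O_k(\log W)$ positive integers of size at most $W$ suffice to form $k$ disjoint nonempty subsets with equal sums. Applied to profit vectors, their theorem splits all but $O_k(\log W)$ items into bundles among which every agent is indifferent. This gives an envy-free solution, but one that ignores who likes what, and it may retain only a fraction $1/k$ of the best envy-free total utility. We use such splittings as a tool (Lemma~\ref{lem:split}) and claim no novelty for their logarithmic order.

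The second is the work of Procaccia, Schiffer and Zhang~\cite{psz} on learning fair allocations. They show that a welfare-maximizing envy-free fractional allocation can be modified so that every envy constraint either has slack or compares two identical bundles, at a welfare loss linear in the slack. They consider a fixed set of item types with values in a fixed positive interval, and treat the number of agents as a constant. The dichotomy in our Theorem~\ref{th:slack} is theirs. Our version may discard part of the items, which theirs does not. In return it applies to every envy-free solution and to arbitrary nonnegative profits, it protects each agent separately, and its constant is a polynomial in $k$ alone. It is proved by a different argument, based on random menus. Independence of the profits is essential here, since a polynomial dependence on their range would destroy the logarithmic bound.

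\bigskip
Section~\ref{sec:notation} gives the definitions and an overview of the bounds. Section~\ref{sec:general} develops the tools that do not involve the capacity. Section~\ref{sec:price} contains the lower bound, the main theorem and its consequences, and Section~\ref{sec:conc} lists open questions. Two auxiliary lemmas that rest on known arguments are proved in the Appendix.

\section{Notation and problem statement}\label{sec:notation}

We write $[n]=\{1,\ldots,n\}$, and $v(S)=\sum_{i\in S}v_i$ for numbers or vectors $v_i$. Inequalities between vectors are componentwise. Throughout, the number of agents is $k\ge2$.

\subsection{The multi-agent knapsack problem}

There are $n$ items. Item $i$ has a weight $w_i\ge0$ and a profit $p_{ij}\ge0$ for each agent $j\in[k]$. A \emph{solution} $A=(A_1,\ldots,A_k)$ consists of pairwise disjoint, possibly empty sets of items with $\sum_j w(A_j)\le1$. Agent $j$ values a set $S$ at $u_j(S)=\sum_{i\in S}p_{ij}$. The total utility is $U(A)=\sum_j u_j(A_j)$, and its maximum $U^*$ is the \emph{system optimum}. We denote by $\best_j$ the largest utility of agent $j$ in any solution, and we put $P_j=\max_i p_{ij}$.

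The FSSP with shared items is the case $p_{ij}=w_i$. If all weights are zero, we obtain the usual fair division of indivisible goods with free disposal.

A \emph{fractional solution} $x=(x_1,\ldots,x_k)$ consists of bundles $x_j=(x_{ij})_{i\in[n]}\ge0$ such that $\sum_j x_{ij}\le1$ for all $i$ and $\sum_{i,j}w_ix_{ij}\le1$. Utilities extend linearly, so $u_j(x_l)=\sum_i p_{ij}x_{il}$. Every solution is also a fractional solution. We call $x$
\begin{itemize}
\item \emph{$\delta$-envy-free} if $u_j(x_l)\le u_j(x_j)+\delta P_j$ for all $j,l$;
\item \emph{envy-free} if this holds with $\delta=0$;
\item \emph{$\alpha$-fine} if $0<P_j\le\alpha\,u_j(x_j)$ for all $j$.
\end{itemize}
Thus $\delta$ measures envy in units of one item. The $1$-envy-free fractional solutions include all envy-free fractional solutions and all EF1 solutions.

An instance has \emph{precision $W$} if the profits of each agent, after multiplication by a positive factor that may depend on the agent, are integers in $\{0,\ldots,W\}$. Nothing is required of the weights. In such an instance any positive envy of agent $j$ in a solution is at least $P_j/W$. Hence
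\begin{equation}\label{eq:exact}
\text{with precision $W$, every $\tfrac1{2W}$-envy-free solution is envy-free.}
\end{equation}

The \emph{loss} of a solution $A$ with respect to $x$ is $\max_j\,(1-u_j(A_j)/u_j(x_j))$. Let $\ell_k(\alpha,\delta)$ be the supremum, over all instances and all $\alpha$-fine $1$-envy-free fractional solutions $x$, of the smallest loss of a $\delta$-envy-free solution with respect to $x$. Define $\ell^{\,0}_k(\alpha,W)$ in the same way for instances of precision $W$ and envy-free solutions. Both quantities are at most $1$, because the empty solution is envy-free.

For the FSSP with shared items we follow~\cite{npp} and consider the instances with all $w_i\le\alpha$ and $\sum_iw_i>1$. We let $\pof_k(\alpha,\delta)$ be the supremum over these instances of $(U^*-U(A))/U^*$, where $A$ is a best $\delta$-envy-free solution.

\subsection{Summary of results}

The main result is Theorem~\ref{th:main}. Together with Example~\ref{ex:lower} it gives the first two rows of Table~\ref{tab:results}. For fixed $k$, each row determines the quantity in question up to a constant factor. The dependence on $k$ is polynomial, but we do not determine its exact order.

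\begin{table}[htbp]
\begin{center}
\caption{Bounds for $0<\alpha\le1$, $0<\delta\le1/(16k^2)$ and $W\ge16k^2$. An entry larger than $1$ is to be replaced by $1$.}\label{tab:results}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccc}\hline
Quantity & Lower bound & Upper bound & Reference\\ \hline
$\ell^{\,0}_k(\alpha,W)$ & $\frac1{18}\,\alpha\ln W$ & $400k^8\alpha\ln(2kW)$ & Cor.~\ref{cor:tight}\\
$\ell_k(\alpha,\delta)$ & $\frac1{18}\,\alpha\ln(1/\delta)$ & $400k^8\alpha\ln(k/\delta)$ & Cor.~\ref{cor:tight}\\
$\pof_k(\alpha,\delta)$ & $\frac1{18}\,k\alpha\ln(1/\delta)$ & $32k^2\alpha\ln(1/\delta)$ & Thm.~\ref{th:fssp}\\ \hline
\end{tabular}
\end{center}
\end{table}

Corollary~\ref{cor:pf} replaces the assumption on $x$ by the assumption $P_j\le\alpha\best_j$ on the instance. It provides a solution that combines envy-freeness with approximate proportional fairness, and compares it with the system optimum.

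\section{General results}\label{sec:general}

Rounding changes the value of a bundle by a few items, so an envy constraint with enough slack survives it. A constraint between two \emph{identical} bundles can also be preserved, by splitting their union evenly. We first show that these two cases can be made the only ones, and then describe the splitting.

\subsection{Making envy constraints slack or trivial}

The following lemma reduces our task to envy-free fractional solutions. It is the longest path argument for subsidies~\cite{aragones,hs}, applied to the logarithms of the utilities.

\begin{lemma}\label{lem:start}
Let $x$ be an $\alpha$-fine $1$-envy-free fractional solution. Then there is an envy-free fractional solution $x'$ with $u_j(x'_j)\ge e^{-2k\alpha}u_j(x_j)$ for all $j$.
\end{lemma}
\begin{proof}
Put $b_{jl}=\ln(u_j(x_l)/u_j(x_j))\in[-\infty,\alpha]$. Let $\sigma$ be a permutation maximizing $\sum_j b_{j\sigma(j)}$. This sum is nonnegative because $b_{jj}=0$. So the nonnegative numbers $\alpha-b_{j\sigma(j)}$ add up to at most $k\alpha$.

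Give the arc $(j,l)$ the length $b_{j\sigma(l)}-b_{j\sigma(j)}$, which is at most $\alpha-b_{j\sigma(j)}$. By the choice of $\sigma$, no cycle has positive length. Let $q_l$ be the largest length of a path ending in $l$, the trivial path included. Then $0\le q_l\le k\alpha$ and
\[
b_{j\sigma(l)}-q_l\le b_{j\sigma(j)}-q_j\qquad\text{for all }j,l.
\]
Hence the bundles $x'_l=e^{-q_l}x_{\sigma(l)}$ form an envy-free fractional solution. The utility bound follows from $b_{j\sigma(j)}-q_j\ge-2k\alpha$.
\end{proof}

Shrinking bundles cannot create slack on all arcs of a cycle of tight envy constraints, so bundles must also be mixed. We do this by offering all agents a common random menu of slightly shrunk bundles. Each agent takes her favourite, so there is no envy. The difficulty is to meet two requirements at once: each bundle must be chosen exactly once on average, and any two agents must choose differently either never or reasonably often.

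\begin{theorem}\label{th:slack}
Let $x$ be an envy-free fractional solution with $u_j(x_j)>0$ for all $j$, and let $0<\tau\le1$. There is a fractional solution $y$ with $\sum_jy_j\le\sum_jx_j$ such that $u_j(y_j)\ge e^{-\tau}u_j(x_j)$ for all $j$ and, for all $j,l$,
\begin{equation}\label{eq:dichotomy}
y_j=y_l\qquad\text{or}\qquad u_j(y_j)-u_j(y_l)\ge\frac{\tau}{9k^6}\,u_j(x_j).
\end{equation}
\end{theorem}
\begin{proof}
Scale the profits so that $u_j(x_j)=1$, and put $c_{jl}=-\ln u_j(x_l)\in[0,\infty]$. Note that $c_{jj}=0$.

\smallskip\noindent\emph{Step 1: choice of a scale.}
For $t\ge0$ let $G_t$ be the digraph on $[k]$ whose arcs are the pairs $(j,l)$ with $c_{jl}\le t$, loops included. As $t$ runs through the $k+1$ values $0,\tau/k,\ldots,\tau$, the partition into strongly connected components can only become coarser, so it changes at most $k-1$ times. Fix $t\ge0$ and $T=t+\tau/k\le\tau$ such that $G_t$ and $G_T$ have the same components. Put
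\[
\rho=\frac{\tau}{k^2},\qquad\eta=\frac{\tau}{3k^3}.
\]

A \emph{menu} is a vector $\psi\in[0,T]^k$. It offers the bundles $e^{\psi_l-T}x_l$, and the \emph{score} of offer $l$ for agent $j$ is $\psi_l-c_{jl}$. The menu is \emph{clear} if each agent $j$ has an offer $f(j)$ whose score exceeds all her other scores by at least $\eta$. Let $\F$ be the set of maps $f:[k]\to[k]$ that arise from clear menus. Comparing offer $f(j)$ with offer $j$ gives
\begin{equation}\label{eq:up}
0\le c_{jf(j)}\le\psi_{f(j)}-\psi_j\le T.
\end{equation}
In particular $(j,f(j))$ is an arc of $G_T$. With $\mathbf e_1,\ldots,\mathbf e_k$ the unit vectors of $\R^k$, define the \emph{excess demand} of $f$ as
\[
D(f)=\sum_{j=1}^k(\mathbf e_{f(j)}-\mathbf e_j).
\]
Let $K$ be the convex hull of the finite set $\{D(f):f\in\F\}$.

\smallskip\noindent\emph{Step 2: $K$ contains $\mathbf e_l-\mathbf e_j$ for every arc $(j,l)$ of $G_t$.}
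By the separation theorem it suffices to find, for every $\lambda\in\R^k$, a map $f\in\F$ with
\begin{equation}\label{eq:sep}
\langle\lambda,D(f)\rangle\ge\lambda_l-\lambda_j.
\end{equation}
Relabel agents and bundles together so that $\lambda_1\le\dots\le\lambda_k$. Set $\psi_1=0$ and choose $\psi_2,\ldots,\psi_k$ in this order, with
\[
\psi_m-\psi_{m-1}\in
\begin{cases}
(t,\,t+\rho]&\text{if }m=l,\\
(0,\,\rho]&\text{otherwise.}
\end{cases}
\]
When choosing $\psi_m$ we require, for every agent, that her score for offer $m$ and her best score among the offers $1,\ldots,m-1$ differ by at least $\eta$ whenever both are finite. This excludes at most $k$ intervals of length $2\eta$. Since $2k\eta<\rho$, a choice is possible.

We have $\psi_k\le t+(k-1)\rho\le T$, so $\psi$ is a menu. By induction on $m$, the best score of an agent among the first $m$ offers, if finite, exceeds her other scores among them by at least $\eta$. Every agent has a finite score for her own offer, so $\psi$ is clear. Let $f$ be its map.

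Since $\psi$ is strictly increasing, \eqref{eq:up} gives $f(m)\ge m$ for all $m$. Moreover $f(j)\ge l$, because for $m<l$
\[
\psi_l-c_{jl}\ge\psi_l-t>\psi_m\ge\psi_m-c_{jm}.
\]
So all terms of $\langle\lambda,D(f)\rangle=\sum_m(\lambda_{f(m)}-\lambda_m)$ are nonnegative, and the term with $m=j$ is at least $\lambda_l-\lambda_j$. This proves~\eqref{eq:sep}. Taking a loop shows in particular that $0\in K$.

\smallskip\noindent\emph{Step 3: balanced distributions.}
A probability distribution on $\F$ is \emph{balanced} if $\mathbb E\,D(f)=0$. One exists, since $0\in K$. Call $f\in\F$ \emph{internal} if $j$ and $f(j)$ lie in the same component for all $j$. We need two facts.

(a) \emph{A balanced distribution is supported on internal maps.} Indeed, the numbers $\Pr[f(j)=l]$ form a circulation on $G_T$, as the inflow and outflow of every vertex are both $1$. Every arc with positive flow therefore lies on a directed cycle of $G_T$.

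(b) \emph{Every internal map $f$ has probability at least $1/k^2$ in some balanced distribution.} By Step~1 there is, for each $j$, a path from $f(j)$ to $j$ in $G_t$. Hence $-D(f)$ is a sum of $r\le k(k-1)$ vectors of the form treated in Step~2, all of which lie in $K$. The average of these $r$ vectors and $D(f)$ is zero. Writing each of the $r$ vectors as a convex combination of excess demands, we obtain a balanced distribution in which $f$ has probability at least $1/(r+1)\ge1/k^2$.

Write $j\sim l$ if $f(j)=f(l)$ for all internal $f$. There is a nonempty list of at most $k$ internal maps such that every pair $j\not\sim l$ is separated by one of them. To get it, start with any internal map, and add another as long as some pair $j\not\sim l$ is not separated. Each addition strictly refines a partition of $[k]$, so there are at most $k-1$ additions. Let $\mu$ be the average of the distributions given by (b) for the maps in this list. Then $\mu$ is balanced, and by (a) and (b)
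\begin{equation}\label{eq:prob}
\Pr\nolimits_\mu[f(j)\ne f(l)]=0\ \text{ if }j\sim l,\qquad
\Pr\nolimits_\mu[f(j)\ne f(l)]\ge\frac1{k^3}\ \text{ otherwise.}
\end{equation}

\smallskip\noindent\emph{Step 4: the new bundles.}
For each $f\in\F$ fix a clear menu $\psi^f$ that produces it. Define
\[
z_j^f=\exp\big(\psi^f_{f(j)}-T\big)\,x_{f(j)},\qquad y_j=\mathbb E_\mu\,z_j^f .
\]
Since $\mu$ is balanced, $\sum_jy_j\le\sum_j\mathbb E_\mu\,x_{f(j)}=\sum_lx_l$. So $y$ is a fractional solution. By~\eqref{eq:up}, $u_j(z_j^f)\ge e^{-T}\ge e^{-\tau}$, which gives the utility bound.

If $f(j)=f(l)$, then $z_j^f=z_l^f$. If $f(j)\ne f(l)$, then clearness gives
\[
u_j(z_j^f)-u_j(z_l^f)\ge(1-e^{-\eta})\,u_j(z_j^f)\ge\frac{1-e^{-\eta}}{e}\ge\frac\eta3,
\]
where we used $\eta\le1/24$. Now take expectations and apply~\eqref{eq:prob}. For $j\sim l$ we get $y_j=y_l$. Otherwise $u_j(y_j)-u_j(y_l)\ge\eta/(3k^3)=\tau/(9k^6)$.
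\end{proof}

\subsection{Splitting a set of items evenly}

The next two lemmas are proved in the Appendix. The first is the standard argument on vertices of a polytope (cf.~\cite{bg}).

\begin{lemma}\label{lem:vertex}
Suppose that each of finitely many objects has a finite set of options, each option being a vector in $\R^d$, and a probability distribution on its options. The distributions can be changed, without changing the sum of their means, so that all but at most $d$ of them are concentrated on a single option.
\end{lemma}

The second lemma, with $m^3$ in place of $m^2$ and another constant, also follows from the sunflower theorem of~\cite{bhl}. We derive it directly from the rank bound for the Sperner capacity of directed cycles~\cite{cfgls,alon}; see also~\cite{hkp}.

\begin{lemma}\label{lem:block}
Let $m\ge2$, $d\ge1$, $0<\beta\le1$ and $N=\lceil8m^2d\ln(md/\beta)\rceil$. For any $v_1,\ldots,v_N\in[0,1]^d$ there are pairwise disjoint sets $B_a\subseteq[N]$, $a\in\Z_m$, not all empty, with $\|v(B_a)-v(B_b)\|_\infty\le\beta$ for all $a,b$.
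\end{lemma}

Repeated use of Lemma~\ref{lem:block} splits almost all items. The errors can be kept from accumulating, so the result does not depend on the number of items.

\begin{lemma}\label{lem:split}
Let $m\ge2$ and $0<\delta\le1$, and let $S$ be a finite set of items with vectors $v_i\in[0,1]^d$. After removing at most $8m^2d\ln(2m^2d^2/\delta)$ items, $S$ can be partitioned into $m$ possibly empty parts whose vector sums differ pairwise by at most $\delta$ in each coordinate.
\end{lemma}
\begin{proof}
Put $\beta=\delta/(2md)$. As long as at least $N$ items remain, apply Lemma~\ref{lem:block} to $N$ of them and set the resulting \emph{block} $(B_a)_{a\in\Z_m}$ aside. At most $N-1$ items are left at the end, and these are removed.

Each block has $m$ options: for $r\in\Z_m$, give $B_{a+r}$ to part $a$ for all $a$. Represent this option by $(v(B_{a+r}))_{a\in\Z_m}\in\R^{md}$. If $r$ is uniformly distributed in every block, all parts have the same expected sum. By Lemma~\ref{lem:vertex} we can keep this property while making the option deterministic in all but $md$ blocks.

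Fix the options of these remaining blocks arbitrarily. The contribution of one block to the difference between two parts lies in $[-\beta,\beta]^d$, both in expectation and after fixing. So each coordinate of the final difference is at most $2\beta md=\delta$ in absolute value.
\end{proof}

\section{Price of envy-freeness for the multi-agent knapsack problem}\label{sec:price}

We begin with the FSSP, which supplies all our lower bounds, and then turn to arbitrary profits.

\subsection{The Fair Subset Sum Problem with shared items}

\begin{example}\label{ex:lower}\rm
Let $0<\alpha\le1$ and $0<\delta\le1/(16k^2)$. Put
\[
n=\lceil2/\alpha\rceil,\qquad h=\lfloor k/2\rfloor,\qquad
L=\Big\lfloor\log_2\frac1{2k\delta}\Big\rfloor,\qquad s=\min\{n,hL\}.
\]
Note that $L\ge\log_2\frac1{4k\delta}\ge\frac12\log_2\frac1\delta\ge3$. Let $g_1,\ldots,g_s$ be $s$ entries of the list in which each of $1,2,4,\ldots,2^{L-1}$ appears $h$ times, and let $g_i=0$ for $s<i\le n$. The weights are
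\[
w_i=\frac{1+2\delta g_i}{n}.
\]
We have $0<2\delta\sum_ig_i<k\delta2^L\le1/2$. Hence $w_i\le3/(2n)\le\alpha$, the total weight exceeds $1$, and any $n-1$ items fit. In particular $U^*\ge(n-1)/n$.

Let $A$ be $\delta$-envy-free. Then the numbers $n\,w(A_j)=|A_j|+2\delta g(A_j)$ differ pairwise by at most $3\delta/2$. Since $0\le2\delta g(A_j)<1/2$, all sets $A_j$ have the same cardinality. So the integers $g(A_j)$ differ by at most $3/4$ and have a common value $\gamma$. Suppose that $\gamma>0$, say $2^r\le\gamma<2^{r+1}$. Every allocated item has $g_i\le2^r$, and thus
\[
k\gamma\le h\,(2^{r+1}-1)<k\,2^r\le k\gamma,
\]
a contradiction. Hence none of the first $s$ items is allocated, and $U(A)\le1-s/n$. It follows that
\begin{equation}\label{eq:lower}
\frac{U^*-U(A)}{U^*}\ \ge\ \frac{s-1}{n-1}\ \ge\ \min\Big\{1,\ \frac{k\alpha}{18}\log_2\frac1\delta\Big\}.
\end{equation}
The last inequality is clear for $s=n$. For $s=hL$ it follows from $s-1\ge2s/3$, $n-1\le2/\alpha$ and $h\ge k/3$.
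\end{example}

With identical profits, Lemma~\ref{lem:split} alone matches this example for fixed $k$.

\begin{theorem}\label{th:fssp}
For $0<\alpha\le1$ and $0<\delta\le1/(16k^2)$,
\[
\min\Big\{1,\ \frac{k\alpha}{18}\ln\frac1\delta\Big\}\ \le\ \pof_k(\alpha,\delta)\ \le\ 32k^2\alpha\ln\frac1\delta .
\]
\end{theorem}
\begin{proof}
The lower bound follows from~\eqref{eq:lower}. For the upper bound we may assume $\alpha\le1/2$. Some item does not fit into a system optimum, so $U^*>1-\alpha\ge1/2$. Apply Lemma~\ref{lem:split} to the items of this optimum, with $m=k$, $d=1$ and $v_i=w_i/\max_{i'}w_{i'}$. We obtain a $\delta$-envy-free solution. The removed weight is at most $8k^2\alpha\ln(2k^2/\delta)\le16k^2\alpha\ln(1/\delta)$.
\end{proof}

\subsection{Arbitrary profits}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $x$ be an $\alpha$-fine $1$-envy-free fractional solution of a multi-agent knapsack instance, and let $0<\delta\le1$. There is a $\delta$-envy-free solution $A$ with
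\[
u_j(A_j)\ \ge\ \Big(1-400k^8\alpha\ln\frac k\delta\Big)\,u_j(x_j)\qquad\text{for all }j.
\]
If the instance has precision $W$, there is an envy-free solution $A$ with
\[
u_j(A_j)\ \ge\ \big(1-400k^8\alpha\ln(2kW)\big)\,u_j(x_j)\qquad\text{for all }j.
\]
\end{theorem}
\begin{proof}
By~\eqref{eq:exact} it suffices to prove the first statement. Scale the profits so that $u_j(x_j)=1$, and hence $P_j\le\alpha$. Put
\[
\Lambda=\ln(k/\delta)\ge\ln2,\qquad \tau=396k^8\alpha\Lambda,\qquad E=43k^2\alpha\Lambda .
\]
We may assume $400k^8\alpha\Lambda<1$, since otherwise the empty solution will do. Then $\tau<1$ and $e^{-2k\alpha}\ge0.99$.

\smallskip\noindent\emph{Creating slack.}
Apply Lemma~\ref{lem:start} and then Theorem~\ref{th:slack}. We get a fractional solution $y$ with $u_j(y_j)\ge1-2k\alpha-\tau$ for all $j$ and
\begin{equation}\label{eq:slack}
u_j(y_j)-u_j(y_l)\ \ge\ \frac{0.99\,\tau}{9k^6}\ \ge\ E\qquad\text{whenever }y_j\ne y_l.
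\end{equation}
Group the agents into \emph{classes} according to their bundles in $y$, and write $y_C$ for the common bundle of class $C$.

\smallskip\noindent\emph{Assigning items to classes.}
Let item $i$ go to class $C$ with probability $\sum_{l\in C}y_{il}$, and remain unused with the remaining probability. We represent these options by vectors with one coordinate for the weight and one for each pair $(C,j)$ of a class and an agent $j\in[k]$. Sending $i$ to $C$ contributes $w_i$ to the weight coordinate and $p_{ij}$ to the coordinate $(C,j)$, for every $j$. Leaving $i$ unused contributes nothing.

There are at most $k^2+1$ coordinates. Apply Lemma~\ref{lem:vertex} and discard the at most $k^2+1$ items whose option is still random. We obtain pairwise disjoint item sets $S_C$ of total weight at most $1$ such that, for all $C$ and all $j\in[k]$,
\begin{equation}\label{eq:pool}
|C|\,u_j(y_C)-(k^2+1)\alpha\ \le\ u_j(S_C)\ \le\ |C|\,u_j(y_C).
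\end{equation}

\smallskip\noindent\emph{Splitting within classes.}
If $C=\{l\}$, put $A_l=S_C$. If $|C|=m\ge2$, apply Lemma~\ref{lem:split} to $S_C$ with $d=k$ and $v_i=(p_{ij}/P_j)_{j\in[k]}$, and give the $m$ parts to the members of $C$. Since $\ln(2k^4/\delta)\le5\Lambda$, at most $40m^2k\Lambda$ items of $S_C$ are removed. This defines a solution $A$ with
\begin{equation}\label{eq:within}
|u_j(A_l)-u_j(A_{l'})|\le\delta P_j\qquad\text{for all $j\in[k]$ and all $l,l'$ in the same class.}
\end{equation}

\smallskip\noindent\emph{Verification.}
By~\eqref{eq:pool}, the average of $u_j(A_l)$ over $l\in C$ lies between $u_j(y_C)-(k^2+1+40k^2\Lambda)\alpha$ and $u_j(y_C)$. By~\eqref{eq:within}, each of these values $u_j(A_l)$ is within $\alpha$ of the average. As $k^2+3\le3k^2\Lambda$, we obtain
\begin{equation}\label{eq:error}
u_j(y_l)-E+\alpha\ \le\ u_j(A_l)\ \le\ u_j(y_l)+\alpha\qquad\text{for all }j,l.
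\end{equation}
If $j$ and $l$ are in different classes, \eqref{eq:slack} and~\eqref{eq:error} give $u_j(A_j)\ge u_j(A_l)$. If they are in the same class, the envy is at most $\delta P_j$ by~\eqref{eq:within}. So $A$ is $\delta$-envy-free. Finally,
\[
u_j(A_j)\ \ge\ 1-2k\alpha-\tau-E\ \ge\ 1-400k^8\alpha\Lambda .
\]
\end{proof}

\begin{corollary}\label{cor:tight}
For $0<\alpha\le1$, $0<\delta\le1/(16k^2)$ and every integer $W\ge16k^2$,
\begin{align*}
\min\{1,\tfrac1{18}\alpha\ln(1/\delta)\}&\ \le\ \ell_k(\alpha,\delta)\ \le\ \min\{1,\,400k^8\alpha\ln(k/\delta)\},\\
\min\{1,\tfrac1{18}\alpha\ln W\}&\ \le\ \ell^{\,0}_k(\alpha,W)\ \le\ \min\{1,\,400k^8\alpha\ln(2kW)\}.
\end{align*}
In particular, for fixed $k$ and in this range, $\ell^{\,0}_k(\alpha,W)\to0$ if and only if $\alpha\ln W\to0$.
\end{corollary}
\begin{proof}
The upper bounds are given by Theorem~\ref{th:main}. For the lower bounds, take Example~\ref{ex:lower} with $\alpha/k$ in place of $\alpha$. The fractional solution $x_{ij}=1/(k\,w([n]))$ is envy-free and gives each agent utility $1/k$, so it is $\alpha$-fine. Every $\delta$-envy-free solution has total utility at most $1-s/n$. Its loss is therefore at least $s/n\ge(s-1)/(n-1)$, which by~\eqref{eq:lower} is at least $\min\{1,\frac1{18}\alpha\log_2(1/\delta)\}$.

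For the second line, let $W'$ be the even number in $\{W-1,W\}$ and take $\delta=1/W'$. The profits are proportional to the integers $W'/2+g_i\le W$, so the instance has precision $W$. It remains to note that $\log_2W'\ge\ln W$.
\end{proof}

Two examples mark the limits of Theorem~\ref{th:main}. The first shows that envy-freeness cannot be replaced by equality of the utilities.

\begin{example}\label{ex:equal}\rm
Let $W\ge3$ and suppose that all items fit. There are $W-2$ items of profit $W$ for agent~1 and $0$ for agent~2. There are also $W-1$ items of profit $W-1$ for agent~2 and $0$ for agent~1. Some fractional solution gives both agents utility $W(W-2)$, and it is $\frac1{W-2}$-fine. In an integral solution, a common utility must be a multiple of $W(W-1)$, and hence zero. So everything is lost, although $\alpha\ln W\to0$ as $W\to\infty$.
\end{example}

The second shows that the loss of an agent cannot be bounded in terms of her own ratio $P_j/u_j(x_j)$ in place of $\alpha$.

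\begin{example}\label{ex:uniform}\rm
Let $W$ be even and suppose that all items fit. There are $W/2$ small items of profit $1$ for each of three agents. One large item has profit $W$ for agents 1 and 2 and profit $0$ for agent~3. It is envy-free to halve the large item between agents 1 and 2 and give all small items to agent~3. An envy-free integral solution cannot allocate the large item, so it gives agent~3 at most a third of the small items. She loses at least $2/3$ of her utility, although $P_3/u_3(x_3)=2/W$.
\end{example}

\subsection{Comparison with the system optimum}

A solution $A$ with positive utilities is \emph{proportional fair} if $\sum_ju_j(B_j)/u_j(A_j)\le k$ for all solutions $B$. It is shown in~\cite{npp} that such a solution need not exist, and that it loses at most a fraction $(k-1)/k$ of the system optimum when it does. With small items, an approximate version always exists and can be combined with envy-freeness. It also inherits the stronger bound of~\cite{bft} for convex problems.

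\begin{corollary}\label{cor:pf}
Suppose that $0<P_j\le\alpha\best_j$ for all $j$, that $0<\delta\le1$, and that $\eps=400k^9\alpha\ln(k/\delta)<1$.
\begin{itemize}
\item[(i)] There is a $\delta$-envy-free solution $A$ with positive utilities such that
\[
\sum_{j=1}^k\frac{u_j(z_j)}{u_j(A_j)}\le\frac k{1-\eps}\qquad\text{for every fractional solution }z.
\]
\item[(ii)] The same solution satisfies $(U^*-U(A))/U^*\le\frac{k-1}k+\eps$. If all $\best_j$ are equal, then
\[
\frac{U^*-U(A)}{U^*}\le1-\frac{2\sqrt k-1}{k}+\eps .
\]
\item[(iii)] For every envy-free fractional solution $z$ there is a $\delta$-envy-free solution $B$ with $u_j(B_j)\ge(1-2\sqrt\eps)\,u_j(z_j)$ for all $j$.
\end{itemize}
If the instance has precision $W$ and $\delta=1/(2W)$, then $A$ and $B$ are envy-free.
\end{corollary}
\begin{proof}
Let $x$ maximize $\sum_j\ln u_j(x_j)$ over all fractional solutions, and put $a_j=u_j(x_j)>0$. The first-order optimality condition reads
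\begin{equation}\label{eq:pf}
\sum_j\frac{u_j(z_j)}{a_j}\le k\qquad\text{for every fractional solution }z.
\end{equation}
In particular $a_j\ge\best_j/k$, so $x$ is $k\alpha$-fine.

As in the classical case without a capacity (cf.~\cite{varian}), $x$ is envy-free. Indeed, if $x_{il}>0$, then moving a little of item $i$ from $l$ to $j$ preserves feasibility, so $p_{ij}/a_j\le p_{il}/a_l$. Multiplying by $x_{il}$ and summing over $i$ gives $u_j(x_l)\le a_j$. Theorem~\ref{th:main} now yields a $\delta$-envy-free solution $A$ with $u_j(A_j)\ge(1-\eps)a_j$, and (i) follows from~\eqref{eq:pf}.

For (ii), first note that $\sum_ja_j\ge\sum_j\best_j/k\ge U^*/k$, which gives the first bound. Now let all $\best_j$ equal $1$, and let $b_j\in[0,1]$ be the utility of agent $j$ in a system optimum. Then
\[
a_j+\frac{b_j}{ka_j}\ \ge\ \frac{1-b_j}k+\frac{2b_j}{\sqrt k},
\]
because both sides are affine in $b_j$ and the inequality holds for $b_j=0$ and $b_j=1$. Summing over $j$ and using~\eqref{eq:pf} gives the bound of~\cite{bft}, namely $\sum_ja_j\ge U^*(2\sqrt k-1)/k$. This proves (ii).

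For (iii), the fractional solution $(1-\sqrt\eps)z+\sqrt\eps\,x$ is envy-free and $(k\alpha/\sqrt\eps)$-fine. Theorem~\ref{th:main} rounds it with loss at most $\sqrt\eps$, and $(1-\sqrt\eps)^2\ge1-2\sqrt\eps$. The final statement follows from~\eqref{eq:exact}.
\end{proof}

The best envy-free fractional solution is the optimum of a linear program. For an instance of precision $W$ that satisfies the assumptions with $\delta=1/(2W)$, part (iii) shows that this program determines the best total utility of an envy-free integral solution up to a factor $1-2\sqrt\eps$.

\section{Conclusions}\label{sec:conc}

We have compared exact envy-freeness for indivisible items with its fractional and ``up to one item'' relaxations, for additive profits, a common capacity and free disposal. For a fixed number of agents and large $W$, the worst-case relative loss has order $\min\{1,\alpha\log W\}$. The item size $\alpha$ proposed in~\cite{npp}, multiplied by the number of digits of the profits, thus decides whether indivisibility can make envy-freeness expensive.

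For integer profits and fixed $k$, envy-free solutions with the guarantee of Theorem~\ref{th:main} can be found in pseudopolynomial time. One processes the items in turn and stores, for each of the at most $(nW+1)^{k^2}$ matrices $(u_j(A_l))_{j,l}$, the smallest weight that realizes it. The final table contains the utility vectors of all envy-free solutions.

Two questions remain open. The first is the true dependence on $k$: our bounds differ by a factor of order $k$ for the FSSP and of order $k^8$ in general. The second is whether a loss of $\alpha\,(k\log W)^{O(1)}$ can be reached in time polynomial in $n$, $k$ and $W$.

\section{Appendix}

\noindent\textbf{Lemma~\ref{lem:vertex}.}
\begin{proof}
Let there be $r$ objects. The families of distributions with the prescribed sum of means form a nonempty polytope, defined by nonnegativity and $r+d$ equations. A vertex of this polytope has at most $r+d$ positive coordinates. Every object has at least one, so at most $d$ objects have more than one.
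\end{proof}

\noindent\textbf{Lemma~\ref{lem:block}.}
\begin{proof}
For $z\in\Z_m^N$ and $a\in\Z_m$ let $X_a(z)=\{i:z_i=a\}$. Colour $z$ by the $md$ integers obtained by rounding down the coordinates of the vectors $\frac m\beta\,v(X_a(z))$, $a\in\Z_m$. There are at most $(mN/\beta+1)^{md}$ colours.

Put $Q=md/\beta\ge2$. Then $N\le9m^2d\ln Q$, so $mN/\beta+1\le10Q^4<Q^8$. The number of colours is therefore less than
\[
Q^{8md}\ \le\ e^{N/m}\ \le\ \Big(\frac m{m-1}\Big)^N .
\]
Hence some colour class $Y$ has more than $(m-1)^N$ elements.

Let $M$ be the real matrix indexed by $\Z_m$ with $M_{a,a}=1$, $M_{a,a+1}=-1$ and all other entries zero. Its row sums vanish, so the Kronecker power $M^{\otimes N}$ has rank at most $(m-1)^N$. The submatrix of $M^{\otimes N}$ on $Y\times Y$ has ones on its diagonal, and by the rank bound it is not the identity. So there are distinct $z,z'\in Y$ with $\prod_iM_{z_i,z'_i}\ne0$, that is, with $z'_i\in\{z_i,z_i+1\}$ for all $i$.

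Let $B_a=\{i:z_i=a,\ z'_i=a+1\}$. These sets are pairwise disjoint and not all empty, and
\[
v(X_a(z'))-v(X_a(z))=v(B_{a-1})-v(B_a).
\]
Since $z$ and $z'$ have the same colour, every coordinate of this vector is less than $\beta/m$ in absolute value. The claim follows from the triangle inequality.
\end{proof}

\end{document}
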